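# RIEMANN TYPE OPTIMALITY TESTS UNDER CHANGES OF COORDINATES

Claude

*Autonomous unpublished manuscript*

The second order sufficient conditions of Ginchev and Guerraggio compare the values of a function at three points of a ray, so they depend on the coordinates. We determine how much they gain from a change of coordinates in $R^N$. For maxima of finitely many $C^2$ functions we characterize the minimizers recognized in the original coordinates and in suitable $C^2$, $C^1$ and bi-Lipschitz coordinates. The four classes differ in general, they do not depend on how the middle point may be chosen, and the last consists of all minimizers with quadratic growth. For Lipschitz functions, bi-Lipschitz coordinates recover all such minimizers if and only if the admissible ratios for the middle point have bounded logarithmic gaps near zero. If $N\ge2$, no set of ratios achieves this under any weaker modulus of continuity.

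Keywords: second order optimality conditions, Riemann type derivatives, minimax problems, quadratic growth, bi-Lipschitz maps.

AMS subject classification: 49J52, 90C30, 90C47.

## 1 Introduction

An optimality condition written in finite differences makes sense for any function, but it is tied to the lines along which the differences are taken. I. Ginchev and A. Guerraggio [6] gave two such conditions for a strict local minimum at a point $x_0$ of a finite dimensional space. Both compare the values of $f$ at $x_0$, $x_0+\gamma tv$ and $x_0+tv$. In the first the ratio $\gamma$ is $1/2$. In the second it may depend on $t$ and $v$, and this lets it recognize an oscillating example that defeats the first.

Either condition implies quadratic growth, that is, $f(x)\ge f(x_0)+\alpha|x-x_0|^2$ near $x_0$ for some $\alpha>0$. Quadratic growth is invariant under bi-Lipschitz changes of coordinates, while the two conditions are not. Each can therefore be improved by asking only that it hold in *some* coordinates of a given smoothness. We determine how far this improvement goes.

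In Section 2 both conditions are written as cases of one test $T(G)$, where $G$ is the set of admissible ratios. Sections 3–5 treat maxima of finitely many $C^2$ functions at a stationary point, with no nondegeneracy assumption. The answer is the same for every $G$, so for these functions a variable middle point gains nothing. When the active gradients are the distinct vertices of a polytope, it reads as follows.

| Coordinates | The test can be passed if and only if |
|---|---|
| original | each piece has positive curvature in each critical direction orthogonal to its gradient |
| $C^2$ | a multiplier condition holds that couples several critical directions |
| $C^1$ | in each critical direction, **every** multiplier gives positive curvature |
| bi-Lipschitz | in each critical direction, **some** multiplier gives positive curvature |

The last line is the classical description of quadratic growth. For this class of functions the table supplies the comparison with known second order conditions that was postponed in [6]. The examples of Section 4 separate the four lines. In particular, the convex function $\max\{x^2,|y|\}$ fails both conditions of [6] in all $C^1$ coordinates.

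Section 6 turns to larger classes, where $G$ matters. We ask when every minimizer with quadratic growth passes $T(G)$ in some bi-Lipschitz coordinates. For $C^1$ functions this happens exactly when $\inf G=0$. For Lipschitz functions it happens exactly when $G$ has bounded logarithmic gaps near zero. Under a weaker modulus of continuity, in dimension at least two, it never happens. The coordinates in our positive results are constructed from $f$, so these results describe the reach of the tests and are not proposed as algorithms.

Quadratic growth itself is well understood. Isolated minimizers of nonsmooth functions are characterized through derivatives of Taylor type by M. Studniarski [14], I. Ginchev [5] and V. Ivanov [9]. For maximum functions see A. Ben-Tal and J. Zowe [1] and J. F. Bonnans and A. Shapiro [2]. The idea of bending rays underlies the parabolic derivatives of [1], and positivity for all multipliers appears in the stability theory of S. M. Robinson [13]. Changes of variables were used by H. Th. Jongen and D. Pallaschke [11] for topological normal forms of continuous selections at nondegenerate critical points, and by W. Mascarenhas [12] to simplify nonlinear programs. Recent work on Riemann differences, such as [3], asks when they are equivalent to ordinary differentiation on the line. We know of no earlier determination of what the tests of [6] recognize after a change of coordinates.

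Two further ideas should be credited. The difference between our $C^2$ and $C^1$ criteria is a form of the difference between completely positive and positive maps, studied for polyhedral cones in [4] and [7]. The slowly turning maps of Section 6 are a familiar source of bi-Lipschitz examples, see F. John [10].

## 2 Riemann type tests and changes of coordinates

We work in $R^N$ with the Euclidean norm and take $x_0=0$. The functions to be tested are real valued near $0$ and vanish at $0$. Following [6], put
$$F'_-(0,u)=\liminf_{t\to+0,\ v\to u}\frac{F(tv)}t,\qquad 
\Gamma(t,\gamma,v)=\frac1{1-\gamma}\Big(F(tv)-\frac{F(\gamma tv)}{\gamma}\Big).$$

Throughout, $G$ is a nonempty subset of $(0,1)$ with $\sup G<1$. We say that $F$ *passes* $T(G)$ if every $u\ne0$ satisfies one of the following.

(a) $F'_-(0,u)>0$.

(b) $F'_-(0,u)=0$, and there are $\varepsilon,\delta>0$ and an open neighborhood $U\not\ni0$ of $u$ such that for all $t\in(0,\delta)$ and $v\in U$ some $\gamma\in G$ gives $\Gamma(t,\gamma,v)\ge\varepsilon t^2$.

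It is enough to check unit vectors $u$, and the test is invariant under invertible linear maps. The inequality in (b) is equivalent to
$$\frac{F(\gamma tv)}{\gamma t}-\varepsilon\gamma t\ \le\ \frac{F(tv)}t-\varepsilon t. \tag{1}$$

The hypothesis of [6, Theorem 1] is $T(\{1/2\})$, because the lower Riemann type derivative used there is $F''_-(0,u)=2\liminf \Gamma(t,1/2,v)/t^2$. In [6, Theorem 2] the ratios range over $(0,q)$, with $q<1$ depending on $u$. Since steps of the form (1) can be composed, that hypothesis is equivalent to $T((0,1/2))$.

The next lemma records what the telescoping argument of [6] gives.

**Lemma 1** *Let $F$ pass $T(G)$.*

*(i) In case (b), $F(tv)\ge tF'_-(0,v)+\varepsilon t^2$ for $v\in U$ and $0<t<\delta$.*

*(ii) $F$ has quadratic growth at $0$.*

*(iii) There is $\theta>0$ with the following property. If $0<|z|<\theta$ and $F(z)<\theta|z|$, then there are numbers $1=\lambda_0>\lambda_1>\cdots\to0$ with*
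$$\lambda_n/\lambda_{n-1}\in G,\qquad F(\lambda_nz)<\lambda_nF(z)\qquad(n\ge1).$$

Proof. Iterating (1) gives $t=t_0>t_1>\cdots\to0$, with successive ratios in $G$, along which $F(t_nv)/t_n-\varepsilon t_n$ does not increase. Letting $n\to\infty$ gives (i).

Cover the unit sphere by finitely many neighborhoods, each of which either is as in (b) or satisfies $F(tv)\ge ct$ for some $c>0$ and all small $t$. Since $F'_-(0,v)\ge0$ for $v\neq0$, (ii) follows. If $\theta$ is small, the direction of a point $z$ as in (iii) must lie in a neighborhood of the first kind. Take $t=|z|$ and $\lambda_n=t_n/t$. $\square$

We call the sequence in (iii) a *chain* for $z$.

A *change of coordinates* is a homeomorphism $\Phi$ between neighborhoods of $0$ with $\Phi(0)=0$. It is of class $C^k$ if it is a $C^k$ diffeomorphism. It is *$L$-bi-Lipschitz* if $\Phi$ and $\Phi^{-1}$ are $L$-Lipschitz. We say that $f$ passes $T(G)$ *in the coordinates* $\Phi$ if $F=f\circ\Phi$ passes it. By Lemma 1, a function that passes in some bi-Lipschitz coordinates has quadratic growth.

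## 3 Maximum functions, smooth coordinates

Let
$$f=\max_{1\le i\le m}g_i,\qquad g_i\in C^2,\qquad g_i(x)=a_i\cdot x+Q_i(x)+o(|x|^2), \tag{2}$$
where the $Q_i$ are quadratic forms. Pieces that are inactive at $0$ have been dropped. Put
$$P=\operatorname{conv}\{a_1,\dots,a_m\},\qquad \sigma(x)=\max_i a_i\cdot x .$$
We assume that $0$ is stationary, that is, $0\in P$, or equivalently $\sigma\ge0$. The *critical cone* is the polyhedral convex cone $C=\{\sigma=0\}$.

For a vertex $a$ of $P$ put $Q_a=\max\{Q_i: a_i=a\}$. A *critical pair* $(a,u)$ consists of a vertex $a$ and a vector $u\in C\setminus\{0\}$ with $a\cdot u=0$. A *vertex multiplier* is a family $\mu_a\ge0$, indexed by the vertices, with $\sum\mu_a=1$ and $\sum\mu_aa=0$. If $\mu_a>0$, then $a\cdot u=0$ for all $u\in C$.

Note that $\Phi(x)=x+o(|x|)$ implies $(f\circ\Phi)'_-(0,u)=\sigma(u)$.

**Lemma 2** *Let $\Phi(x)=x+W(x)+o(|x|^2)$, where $W$ is continuous and positively homogeneous of degree two. Then $F=f\circ\Phi$ passes $T(G)$ if and only if*
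$$Q_a(u)+a\cdot W(u)>0\quad\text{for every critical pair }(a,u). \tag{3}$$

Proof. Uniformly for bounded $v$,
$$\frac{F(tv)}t=\psi_v(t)+o(t),\qquad \psi_v(t)=\max_i\big\{a_i\cdot v+t\,(Q_i(v)+a_i\cdot W(v))\big\}.$$

Assume (3), and fix $\gamma\in G$ and $u\in C\setminus\{0\}$. Given $v$, choose a vertex $a$ with $a\cdot v=\sigma(v)$. If $v$ is close to $u$, then $(a,u)$ is a critical pair. Since $\psi_v$ is convex,
$$\frac{\Gamma(t,\gamma,v)}{t^2}=\frac{\psi_v(t)-\psi_v(\gamma t)}{(1-\gamma)t}+o(1)\ \ge\ \psi_v'(+0)+o(1)\ \ge\ Q_a(v)+a\cdot W(v)+o(1).$$
This gives (b). Directions outside $C$ satisfy (a).

Conversely, let $F$ pass the test and let $(a,u)$ be a critical pair. Choose $z$ exposing $a$, so that $a\cdot z>a_i\cdot z$ whenever $a_i\ne a$. The vector $v=u+\eta z$ also exposes $a$ for every $\eta>0$. Hence, for fixed $\eta$,
$$F(tv)=t\sigma(v)+t^2\big(Q_a(v)+a\cdot W(v)\big)+o(t^2).$$
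For small $\eta$, Lemma 1(i) gives $Q_a(v)+a\cdot W(v)\ge\varepsilon$. Let $\eta\to0$. $\square$

With $W=0$ and $\gamma=1/2$, the same two estimates compute the derivative of [6]:
$$f''_-(0,u)=2\min\{Q_a(u): (a,u)\text{ is a critical pair}\},\qquad u\in C\setminus\{0\}.$$

**Theorem 1** *Let $f$ be as in (2), with $0\in P$. For every $G$ the following hold.*

*(i) $f$ passes $T(G)$ if and only if $Q_a(u)>0$ for every critical pair $(a,u)$.*

*(ii) $f$ passes $T(G)$ in some $C^2$ coordinates if and only if every nonempty finite family of critical pairs $(b_k,u_k)$ satisfies*
$$\sum_k b_k\otimes u_k\otimes u_k=0\quad\Longrightarrow\quad\sum_kQ_{b_k}(u_k)>0. \tag{4}$$
*In that case $\Phi$ can be taken polynomial of degree at most two.*

*(iii) $f$ passes $T(G)$ in some $C^1$ coordinates if and only if*
$$\sum_a\mu_aQ_a(u)>0\quad\text{for all }u\in C\setminus\{0\}\text{ and all vertex multipliers }\mu. \tag{5}$$
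*In that case $\Phi$ can be taken of class $C^{1,1}$.*

Proof. Part (i) is Lemma 2 with $W=0$. In (ii) and (iii) we may assume $\Phi'(0)=I$, by linear invariance.

We use the following standard alternative. Let $E$ be a Euclidean space and $K\subset E\times R$ a compact set. There is $w\in E$ with $s+w\cdot e>0$ for all $(e,s)\in K$ if and only if $\operatorname{conv}K$ misses the ray $\{0\}\times(-\infty,0]$. Necessity is clear. For sufficiency, strict separation gives $w$ and $\tau\ge0$ with $\tau s+w\cdot e>0$ on $K$. By compactness we may increase $\tau$ slightly and then divide by it.

(ii) By Lemma 2, suitable $C^2$ coordinates exist if and only if (3) holds for some homogeneous quadratic map $W$. In that case $\Phi(x)=x+W(x)$ will do. The expressions $a\cdot W(u)$ are exactly the linear functions of $a\otimes u\otimes u$. Apply the alternative to the points $(a\otimes u\otimes u,Q_a(u))$, where $(a,u)$ runs over the critical pairs with $|u|=1$. Positive weights can be absorbed into the vectors $u$, and the resulting condition is (4).

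(iii) Assume (5). For each unit vector $u\in C$ the alternative gives $w_u$ such that $Q_a(u)+a\cdot w_u>0$ for all vertices $a$ with $a\cdot u=0$. The same $w_u$ serves for all $u'\in C$ near $u$, since then $a\cdot u'=0$ implies $a\cdot u=0$. A partition of unity yields a smooth map $w$ on the unit sphere such that $W(x)=|x|^2w(x/|x|)$ satisfies (3). The map $W$ is $C^{1,1}$ and $W'(0)=0$. Hence $\Phi(x)=x+W(x)$ is a local diffeomorphism, and Lemma 2 applies.

For the converse, let $F=f\circ\Phi$ pass $T(G)$, where $\Phi(x)=x+Z(x)$, $Z\in C^1$ and $Z'(0)=0$. Now $\Phi$ need not have a second order expansion, and we extract a substitute from the test itself. Fix $u_0\in C\setminus\{0\}$. By Lemma 1(i),
$$F(tv)\ge t\sigma(v)+\varepsilon t^2\qquad(v\in U,\ 0<t<\delta) \tag{6}$$
on an open neighborhood $U$ of $u_0$. Take $u\in U$ in the relative interior of $C$, and put
$$J=\{i:a_i\cdot u=0\},\qquad Y=\operatorname{span}\{a_i:i\in J\},\qquad\sigma_0(z)=\max_{i\in J}a_i\cdot z.$$

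Suppose that $z\in Y$ and $\sigma_0(z)\le0$. Then $u+\eta z\in C$ for small $\eta>0$. Since $u$ is a relative interior point, also $u-\eta z\in C$ for small $\eta>0$. Thus $a_i\cdot z=0$ for all $i\in J$, and $z=0$. Consequently $\sigma_0(z)\ge c|z|$ on $Y$ for some $c>0$.

Let $\Pi$ be the orthogonal projection onto $Y$. For small $t$ the map $z\mapsto-\Pi Z(tu+z)$ is a contraction of $\{z\in Y:|z|\le t\}$ into itself. Its fixed point $z_t$ is $o(t)$. With $x_t=tu+z_t$ we have
$$\Phi(x_t)=tu+o(t),\qquad \Pi\Phi(x_t)=0.$$
At $\Phi(x_t)$ the pieces with $i\notin J$ are negative of order $t$, and those with $i\in J$ are $O(t^2)$. So (6) gives
$$c|z_t|\le\sigma(x_t)\le F(x_t)=O(t^2).$$
Pass to a sequence $t\to0$ along which $-z_t/t^2$ converges to some $w$.

Fix $z\in Y$. The point $tu+t^2z$ is within $O(t^2)$ of $x_t$. Since $Z'$ is continuous and vanishes at $0$,
$$\Pi Z(tu+t^2z)=-z_t+o(t^2)=t^2w+o(t^2).$$
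Apply (6) with $v=u+tz$, divide by $t^2$ and pass to the limit:
$$\max_{i\in J}\{a_i\cdot(z+w)+Q_i(u)\}\ \ge\ \sigma_0(z)+\varepsilon .$$

Let $a$ be a vertex with $a\cdot u=0$. Take for $z$ a large multiple of the projection onto $Y$ of a vector exposing $a$. Both maxima are then attained only at indices with $a_i=a$, so $a\cdot w+Q_a(u)\ge\varepsilon$. Summing with the weights of a vertex multiplier gives $\sum\mu_aQ_a(u)\ge\varepsilon$. The relative interior is dense in $C$, so we may let $u\to u_0$. This proves (5). $\square$

## 4 Examples

All functions in this section have quadratic growth at $0$, and all statements hold for every $G$.

**Example 1** *The function $f(x,y)=|y-2x^2|+x^2$ fails $T(G)$, but passes it in polynomial coordinates.*

The piece $y-x^2$ has $Q(u)=-1$ in the critical direction $u=(1,0)$. The map $\Phi(x,y)=(x,y+2x^2)$ turns $f$ into $|y|+x^2$. Apply Theorem 1(i) to both functions.

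**Example 2** *The convex function $f(x,y)=\max\{x^2,|y|\}$ fails $T(G)$ in all $C^1$ coordinates.*

The vertices of $P$ are $(0,\pm1)$, and $Q_a=0$ for both, so (5) fails. The growth along the $x$-axis comes from a piece whose gradient is not a vertex, and the test does not see it.

The next example separates $C^2$ from $C^{1,1}$ coordinates.

**Example 3** *Let $x,y$ be complex variables, $\zeta=e^{2\pi i/5}$, $\rho\ge0$, and*
$$f(x,y)=|x|^2+\max_{0\le j\le4}\operatorname{Re}\big(\zeta^{-j}y+\rho\,\zeta^{-2j}x^2\big).$$
*This function on $R^4$ passes $T(G)$ in some $C^2$ coordinates if and only if $\rho<1$. It passes in some $C^1$ coordinates, or equivalently in some $C^{1,1}$ coordinates, if and only if $\rho<(1+\sqrt5)/2$.*

Averaging the five pieces gives $f\ge|x|^2$. Also $f\ge\cos(\pi/5)|y|-\rho|x|^2$. Together these give quadratic growth. The gradients $a_j=(0,\zeta^j)$ form a regular pentagon, $C=\{y=0\}$, and
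$$Q_j=|x|^2+\rho\operatorname{Re}(\zeta^{-2j}x^2).$$

For $\rho<1$ Theorem 1(i) applies. For $\rho\ge1$ take $u_j=(i\zeta^j,0)$, so that $Q_j(u_j)=1-\rho\le0$. The value of a fixed quadratic form at $u_j$ is a linear combination of $1,\zeta^{2j},\zeta^{-2j}$. Each of these sums to zero against $\zeta^j$. Hence $\sum a_j\otimes u_j\otimes u_j=0$, and (4) fails.

The vertex multipliers are
$$\mu_j=\tfrac15\big(1+\operatorname{Re}(\xi\zeta^{-2j})\big),$$
where the conditions $\mu_j\ge0$ make $\xi$ range over a regular pentagon of inradius $1$ and circumradius $1/\cos(\pi/5)$. Moreover
$$\sum_j\mu_jQ_j=|x|^2+\tfrac\rho2\operatorname{Re}(\bar\xi x^2).$$
So (5) holds exactly when $\rho<2\cos(\pi/5)=(1+\sqrt5)/2$.

## 5 Maximum functions, Lipschitz coordinates

The proof of Theorem 1(iii) shows why $C^1$ maps cannot help in Example 2. At distance $t$ from the origin they act on sets of size $t^2$ almost as translations. A bi-Lipschitz map can stretch such sets, and this is enough.

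**Theorem 2** *Let $f$ be as in (2) and let $G$ be arbitrary. Then $f$ passes $T(G)$ in some bi-Lipschitz coordinates if and only if it has quadratic growth at $0$. The coordinates can be chosen with $\Phi(x)=x+O(|x|^2)$.*

Proof. Necessity follows from Lemma 1. Suppose that $f(x)\ge\alpha|x|^2$ near $0$. Then $\sigma\ge0$. Fix $\gamma\in G$ and put $k=1/\gamma$.

Choose $A,B>0$ with $|a_i|\le A$ and $|Q_i(x)|\le B|x|^2$ for all $i$ and $x$. By Hoffman's error bound for linear inequalities [8], there is $h>0$ with
$$\sigma(x)\ge h\operatorname{dist}(x,C)\qquad(x\in R^N).$$
Choose positive numbers $\eta$, $M$, $K$, in this order, so that
$$A(k+1)\eta=\frac\alpha2,\qquad hM-\frac{k+1}{k-1}B\ge\alpha,\qquad \eta\log\Big(1+\frac{K\eta}k\Big)\ge M.$$
The function $\chi(r)=\min\{M,\eta\log(1+Kr)\}$, $r\ge0$, is concave, nondecreasing and Lipschitz, with $\chi(0)=0$. It satisfies
$$0\le\chi(r)-\chi(r/k)\le\eta\log k,\qquad \chi(r)=\chi(r/k)=M\ \text{ for }r\ge\eta. \tag{7}$$

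*The coordinates.* For $\tau>0$ and $p\neq0$ put
$$\Psi_\tau(p)=\big(|p|+\tau\chi(|p|/\tau)\big)\frac p{|p|},$$
and let $\Psi_\tau(0)=0$, $\Psi_0(p)=p$. The radial profile of $\Psi_\tau$ vanishes at $0$ and has slopes in $[1,1+\eta K]$. So $\Psi_\tau$ is a $(1+\eta K)$-Lipschitz bijection with a $1$-Lipschitz inverse. Since $0\le\chi(r)-r\chi'(r)\le M$ almost everywhere, $\Psi_\tau(p)$ is $M$-Lipschitz in $\tau$. The same then holds for $\Psi_\tau^{-1}(p)$.

Write $x=c+p$, where $c$ is the point of $C$ nearest to $x$, and define
$$\Phi(x)=c+\Psi_{|c|^2}(p).$$
All points $c+\ell p$ with $\ell\ge0$ have the same nearest point $c$. Hence $\Phi$ has the inverse $c+p\mapsto c+\Psi_{|c|^2}^{-1}(p)$. As $c$ and $p$ are Lipschitz in $x$, both maps are Lipschitz on bounded sets. Also $|\Phi(x)-x|\le M|x|^2$.

*The test.* Directions outside $C$ satisfy (a) for $F=f\circ\Phi$. Let $u\in C$ be a unit vector, and let $x=sv=c+p$ with $s\to+0$ and $v\to u$. Put $\tau=|c|^2$, $r=|p|/\tau$ and $e=p/|p|$, with $e=0$ if $p=0$. Then $\tau/s^2\to1$, and
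$$\Phi(x)=c+\tau\ell_1e,\qquad \Phi(kx)=k(c+\tau\ell_2e),$$
where $\ell_1=r+\chi(r)$ and $\ell_2=r+k\chi(r/k)$. With $b_i=a_i\cdot c/\tau\le0$ set
$$H_1=\max_i\{b_i+\ell_1a_i\cdot e+Q_i(u)\},\qquad H_2=\max_i\{b_i+\ell_2a_i\cdot e+kQ_i(u)\}.$$
Since $\Phi(x)/s\to u$ and $\Phi(kx)/s\to ku$, the expansions (2) give
$$F(x)/\tau=H_1+o(1),\qquad F(kx)/(k\tau)=H_2+o(1).$$
Therefore $H_1\ge\alpha+o(1)$ by quadratic growth, and
$$\frac{\Gamma(ks,\gamma,v)}{(ks)^2}=\frac{\tau}{s^2}\Big(\frac{H_2-H_1}{k-1}+o(1)\Big). \tag{8}$$

Suppose first that $r\le\eta$. By (7),
$$0\le k\ell_1-\ell_2\le(k-1)\eta+k\eta\log k\le(k^2-1)\eta.$$
Since $b_i\ge kb_i$, we get $H_2\ge kH_1-A(k^2-1)\eta$. Hence
$$\frac{H_2-H_1}{k-1}\ge H_1-\frac\alpha2\ge\frac\alpha2+o(1).$$

Suppose now that $r>\eta$, so that $\ell_2-\ell_1=(k-1)M$. The function $S(\ell)=\sigma(c+\tau\ell e)/\tau$ is convex, with $S(0)=0$ and $S(\ell)\ge h\ell$ for $\ell\ge0$. Thus $S(\ell_2)-S(\ell_1)\ge h(k-1)M$, and
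$$\frac{H_2-H_1}{k-1}\ge hM-\frac{k+1}{k-1}B\ge\alpha .$$

The lower limit of (8) is therefore at least $\alpha/2$, which proves (b). $\square$

The last line of the table in Section 1 follows from Theorem 2 and a classical fact (see [2]). A stationary function (2) has quadratic growth if and only if for each $u\in C\setminus\{0\}$ there are $\mu_i\ge0$ with $\sum\mu_i=1$, $\sum\mu_ia_i=0$ and $\sum\mu_iQ_i(u)>0$.

Theorem 2 does not extend to pieces of class $C^{1,1}$, even if there is only one piece.

**Example 4** *The $C^{1,1}$ function $f(x)=x^2e^{10\cos\log|x|}$ on $R$, with $f(0)=0$, has quadratic growth and fails $T(\{1/2\})$ in all bi-Lipschitz coordinates.*

Put $g(s)=\log f(e^s)=2s+10\cos s$. Then
$$g(s)\le g(0)+\log2\ \ (s\le3\pi/2),\qquad g(s)\ge g(3\pi)-\log2\ \ (s\ge3\pi/2). \tag{9}$$
Indeed, $g\le10$ on $(-\infty,0]$ and on $[\pi,3\pi/2]$. On $[0,\pi]$ we have $g(s)-10\le2s-20s^2/\pi^2\le\pi^2/20<\log2$. The second inequality follows from $g(3\pi-s)=6\pi-g(s)$. Both may be translated by multiples of $2\pi$.

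Suppose that $F=f\circ\Phi$ passes, with $\Phi$ $L$-bi-Lipschitz. By Lemma 1(iii), $F(2t)>2F(t)$ for small $t>0$. The equation $|\Phi(\tau(s))|=e^s$ defines an increasing function $\tau$ with $0<\tau(s)\le Le^s$. For all sufficiently negative multiples $s$ of $2\pi$, (9) forces
$$2\tau(s)>\tau(s+3\pi/2)>\tfrac12\tau(s+3\pi).$$
Hence $\tau(s)>\tau(s+2\pi)/4$. As $s\to-\infty$ this contradicts $\tau(s)\le Le^s$, because $e^{2\pi}>4$.

The failure can also occur without any oscillation.

**Example 5** *The function $f(x,y)=\max\{x^2,|y|-|x|^{3/2}\}$ is a maximum of three semialgebraic $C^1$ functions and has quadratic growth. For every finite $G$ it fails $T(G)$ in all bi-Lipschitz coordinates.*

For the growth, use $f\ge x^2$ when $|y|\le2|x|$, and $f\ge|y|/2$ at the other points near $0$.

Suppose that $F=f\circ\Phi$ passes, with $\Phi$ $L$-bi-Lipschitz. For small $t$ the set $E=\Phi^{-1}([t,2t]\times[0,t^{3/2}])$ has area at least $L^{-2}t^{5/2}$. Each $z\in E$ satisfies $t/L\le|z|\le3Lt$ and $F(z)\le4t^2$, so it has a chain. Let $\lambda$ be the first member of the chain with $\lambda\le t$. It is a product of $O(\log(1/t))$ elements of $G$, so it has $O(\log^{|G|}(1/t))$ possible values.

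The point $(x,y)=\Phi(\lambda z)$ satisfies
$$|x|\le3L^2\lambda t,\qquad |y|\le4\lambda t^2+|x|^{3/2}=O(\lambda t^2).$$
For a given $\lambda$ this confines $z$ to a set of area $O(t^3)$. So $t^{5/2}=O(t^3\log^{|G|}(1/t))$, which is false as $t\to0$.

## 6 Lipschitz coordinates, general case

Call $T(G)$ *exact* on a class of functions if every member with quadratic growth at $0$ passes $T(G)$ in some bi-Lipschitz coordinates. By Theorem 2 every $T(G)$ is exact on the class (2).

We say that $G$ has *bounded logarithmic gaps* if, for some $D\ge1$,
$$G\cap[t/D,Dt]\ne\emptyset\quad\text{for all sufficiently small }t>0. \tag{10}$$
The set $\{2^{-n}:n\ge1\}$ has this property, and $\{2^{-n^2}:n\ge1\}$ does not.

**Theorem 3** *(i) $T(G)$ is exact on the $C^1$ functions if and only if $\inf G=0$.*

*(ii) $T(G)$ is exact on the Lipschitz functions if and only if $G$ has bounded logarithmic gaps. Under (10), the coordinates can be taken smooth outside $0$ and $L$-bi-Lipschitz for any given $L>D$.*

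*(iii) Let $N\ge2$. Let $\omega$ be continuous, increasing and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to+0$. There is a function with quadratic growth and modulus of continuity $O(\omega)$ near $0$ that fails every $T(G)$ in all bi-Lipschitz coordinates.*

Proof. In each argument by contradiction, $\Phi$ is $L$-bi-Lipschitz and $F=f\circ\Phi$ is assumed to pass $T(G)$.

(i) Let $\inf G=0$, and let $f\in C^1$ have quadratic growth. Then $f'(0)=0$, so $\Gamma(t,\gamma,v)\to f(tv)\ge\alpha t^2|v|^2$ as $\gamma\to0$. Thus $f$ passes in the original coordinates.

Let $\gamma_0=\inf G>0$. Near $0$ consider the $C^1$ function
$$f(x)=|x|^2+|x|^{3/2}\sin^2\big(\pi\log_2\log(1/|x|)\big).$$
Put $r=\exp(-2^k)$ with $k$ a large integer, and take $z$ with $|\Phi(z)|=r$. Then $F(z)\le Lr|z|$, so $z$ has a chain. Some point $z'=\lambda_nz$ satisfies $\gamma_0r^{3/2}\le|z'|\le r^{3/2}$. As $k\to\infty$,
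$$\log_2\log(1/|\Phi(z')|)=k+\log_2(3/2)+o(1).$$
Hence $F(z')/|z'|\ge cr^{3/4}$ with $c>0$ independent of $k$. For large $k$ this contradicts $F(z')/|z'|\le Lr$.

(ii) *Sufficiency.* Assume (10), let $f$ be Lipschitz with $f(x)\ge\alpha|x|^2$, and suppose first that $N\ge2$. If $\liminf_{x\to0}f(x)/|x|>0$, then (a) holds in all directions. So suppose that this lower limit is $0$.

Let $(y_j)$ be a dense sequence in $R^N\setminus\{0\}$. Choose successively very small points $x_j\ne0$ with $f(x_j)\le|x_j|/j$. By (10) there are $\gamma_j\in G$ such that the points $z_j=\gamma_jy_j$ satisfy $1/D\le|x_j|/|z_j|\le D$. Thus
$$x_j=e^{\nu_j}O_jz_j,\qquad|\nu_j|\le\log D,\qquad O_j\in SO(N).$$
We can make the numbers $s_j=\log|z_j|$ decrease by steps as large as we wish.

Fix $\eta\in(0,1)$. Since $SO(N)$ is compact and connected, sufficiently large steps allow smooth maps $\nu:R\to[-\log D,\log D]$ and $O:R\to SO(N)$ with
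$$\nu(s_j)=\nu_j,\qquad O(s_j)=O_j,\qquad|\nu'|+\|O'\|\le\eta.$$
Define $\Phi(0)=0$ and
$$\Phi(x)=e^{\nu(\log|x|)}\,O(\log|x|)\,x .$$
This map takes the sphere of radius $e^s$ bijectively onto the sphere of radius $e^{s+\nu(s)}$, so it is a homeomorphism of $R^N$. Outside $0$ the singular values of $\Phi'$ lie in $[(1-\eta)/D,(1+\eta)D]$. For small $\eta$ it is therefore $L$-bi-Lipschitz. Also $\Phi(z_j)=x_j$.

Let $\Lambda$ be a Lipschitz constant of $F=f\circ\Phi$ near $0$. Given $x\ne0$, take a subsequence with $y_j\to x$. Along it $\gamma_j\to0$ and
$$0\le\frac{F(\gamma_jx)}{\gamma_j}\le\frac{f(x_j)}{\gamma_j}+\Lambda|x-y_j|\le\frac{D|y_j|}j+\Lambda|x-y_j|\to0 .$$
It follows that $F'_-(0,u)=0$ for all $u\neq0$. Taking $x=tv$ with $t$ small, we also get
$$\Gamma(t,\gamma_j,v)\to F(tv)\ge\alpha L^{-2}t^2|v|^2.$$
So (b) holds in every direction.

If $N=1$, make this construction with $O=1$ on each half-line where $\liminf f(x)/|x|=0$. On any other half-line take the identity.

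*Necessity.* Suppose that (10) fails for every $D$. Put $r_1=1$. Given $r_{j-1}$, put $D_j=j/r_{j-1}$ and choose $0<r_j<r_{j-1}/2$ with $G\cap[r_j/D_j,D_jr_j]=\emptyset$. Then
$$G\cap\Big[\frac{r_j}{j\,r_i},\frac{j\,r_j}{r_i}\Big]=\emptyset\qquad(i<j). \tag{11}$$
The function
$$f(x)=|x|^2+\inf_j\big||x|-r_j\big|$$
is Lipschitz near $0$ and has quadratic growth.

Take $z$ with $|\Phi(z)|=r_k$, where $k$ is large. Then $F(z)=r_k^2$, so $z$ has a chain $(\lambda_n)$. With $\rho_n=|\Phi(\lambda_nz)|$ we have
$$F(\lambda_nz)\le\lambda_nr_k^2\le L^2r_k\rho_n<\rho_n/2.$$
Hence $1/2<r_{j(n)}/\rho_n<3/2$ for some index $j(n)$, and $j(n)\to\infty$.

Choose $n$ such that $j=j(n+1)$ exceeds both $i=j(n)$ and $3L^2$. The ratio $\lambda_{n+1}/\lambda_n\in G$ is within a factor $L^2$ of $\rho_{n+1}/\rho_n$, and so within a factor $3L^2$ of $r_j/r_i$. This contradicts (11).

(iii) Choose $\rho_j\to+0$ so fast that, with $r_j=\omega(\rho_j)$ and $\beta_j=\rho_j/r_j$,
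$$\beta_1<1/2,\qquad\beta_{j+1}\le\beta_j/(j+1).$$
Take points $x_j$ with $|x_j|=r_j$, and put
$$\varphi_j(x)=r_j\min\{1,(2-|x-x_j|/\rho_j)_+\},\qquad f(x)=|x|^2+\Big(|x|-2\sup_j\varphi_j(x)\Big)_+ .$$
We have $r_j\min\{1,d/\rho_j\}\le\omega(d)$ for all $d\ge0$, since $\omega$ is concave and increasing. So each $\varphi_j$ has modulus $\omega$, and $f$ has modulus $O(\omega)$ near $0$. Clearly $f\ge|x|^2$, with equality on the balls $B(x_j,\rho_j)$. Outside the union of the balls $B(x_j,2\rho_j)$ we have $f\ge|x|$.

For large $j$ put $z_j=\Phi^{-1}(x_j)$ and $u_j=z_j/|z_j|$. Fix a large $k$, and let $v$ be any unit vector with $|v-u_k|\le\beta_k/L^2$. The point $z=|z_k|v$ satisfies $|\Phi(z)-x_k|\le\rho_k$. Hence $F(z)\le4Lr_k|z|$, and $z$ has a chain. Along it
$$F(\lambda_nz)\le4L^2r_k\,|\Phi(\lambda_nz)|<|\Phi(\lambda_nz)|.$$
So each $\Phi(\lambda_nz)$ lies in some ball $B(x_j,2\rho_j)$. These points tend to $0$, so $j>k$ for large $n$. For such $n$ and $j$,
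$$|v-u_j|\le\frac{2|\lambda_nz-z_j|}{|z_j|}\le4L^2\beta_j .$$

Thus the spherical cap of radius $\beta_k/L^2$ about $u_k$ is covered by the caps of radii $4L^2\beta_j$ about $u_j$, $j>k$. Since $N\ge2$, the $1$-Lipschitz function $v\mapsto|v-u_k|$ maps the first cap onto $[0,\beta_k/L^2]$. Comparing lengths gives
$$\frac{\beta_k}{L^2}\le8L^2\sum_{j>k}\beta_j\le\frac{8L^2\beta_k}k .$$
This is false for large $k$. $\square$

For $G=(0,1/2)$, condition (10) holds with $D=1$. A Lipschitz function therefore has quadratic growth if and only if it satisfies the hypothesis of [6, Theorem 2] in coordinates with bi-Lipschitz constant arbitrarily close to $1$. This statement is sharp in three respects. The coordinates cannot in general be $C^1$, by Example 2. The ratios cannot be confined to a set without bounded logarithmic gaps, by Theorem 3(ii). For $N\ge2$, Lipschitz continuity cannot be replaced by any weaker modulus, by Theorem 3(iii).

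## REFERENCES

[1] A. Ben-Tal, J. Zowe. Necessary and sufficient optimality conditions for a class of nonsmooth minimization problems. *Math. Programming* **24** (1982), 70-91.

[2] J. F. Bonnans, A. Shapiro. Perturbation Analysis of Optimization Problems. Springer, New York, 2000.

[3] H. Fejzić, C. Freiling. The MZ-property for three-term differences. arXiv:2611.01406.

[4] T. Fritz, T. Netzer, A. Thom. Spectrahedral containment and operator systems with finite-dimensional realization. arXiv:1609.07908.

[5] I. Ginchev. Higher order optimality conditions in nonsmooth optimization. *Optimization* **51** (2002), 47-72.

[6] I. Ginchev, A. Guerraggio. Second order optimality conditions in nonsmooth unconstrained optimization. *Pliska Stud. Math. Bulgar.* **12** (1998), 39-50.

[7] J. W. Helton, I. Klep, S. McCullough, M. Schweighofer. Dilations, linear matrix inequalities, the matrix cube problem and beta distributions. arXiv:1412.1481.

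[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** (1952), 263-265.

[9] V. I. Ivanov. Higher-order optimality conditions with an arbitrary non-differentiable function. arXiv:1511.09438.

[10] F. John. Rotation and strain. *Comm. Pure Appl. Math.* **14** (1961), 391-413.

[11] H. Th. Jongen, D. Pallaschke. On linearization and continuous selections of functions. *Optimization* **19** (1988), 343-353.

[12] W. F. Mascarenhas. A simple canonical form for nonlinear programming problems and its use. arXiv:1803.11304.

[13] S. M. Robinson. Generalized equations and their solutions, Part II: Applications to nonlinear programming. *Math. Programming Study* **19** (1982), 200-221.

[14] M. Studniarski. Necessary and sufficient conditions for isolated local minima of nonsmooth functions. *SIAM J. Control Optim.* **24** (1986), 1044-1049.
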